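# A direct convergence proof for the Zhang–Guan algorithm for the split feasibility problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang and Guan proved strong convergence of an inertial, ball-relaxed viscosity algorithm for the split feasibility problem with multiple output sets. Their theorem assumes that a solution exists, that the sets are level sets of strongly convex lower semicontinuous functions with subdifferentials bounded on bounded sets, and that the parameters obey four control conditions. We give a short proof under the same hypotheses. The proof needs no preliminary bound on the whole sequence, no recursion for the squared error and no auxiliary lemma on real sequences.

*Key-Words:* split feasibility problem with multiple output sets, viscosity approximation, ball-relaxation, inertial term, strong convergence.

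## 1 Introduction

Let $H,H_1,\dots,H_r$ be real Hilbert spaces and let $A_j:H\to H_j$ be bounded linear operators. Given nonempty closed convex sets $C_1,\dots,C_t\subset H$ and $Q_j\subset H_j$, the multiple-sets split feasibility problem with multiple output sets asks for a point of

$$S=\bigcap_{i=1}^{t}C_i\cap\bigcap_{j=1}^{r}A_j^{-1}(Q_j). \tag{1}$$

The case $t=r=1$ is the split feasibility problem of Censor and Elfving [1]. The case of one common operator comes from [2], and the case $t=1$ from Reich et al. [3]. The form (1) is the one treated by Zhang and Guan [4].

Many methods for these problems descend from Byrne's CQ iteration [5],

$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2. \tag{2}$$

To make the projections explicit, Yang [6] replaced the sets by half-spaces, and Yu et al. [7] replaced them by balls. Step sizes that avoid $\|A\|$ are studied in [8], inertial terms in [9], and rules that select one constraint per step in [10]. The algorithm of [4] joins these devices to Moudafi's viscosity method [11].

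The usual convergence proof for such a method has three layers. One first bounds the whole sequence by induction. One then derives a recursion for $\|x_n-z\|^2$, where $z$ is the intended limit. Finally one applies a lemma on real sequences, such as those of Xu [12], Maingé [13], Saejung and Yotkaew [14], or He and Yang [15]. The proof in [4] follows this plan with the lemma of [15]. General results for quasi-nonexpansive mappings are in [16, 17], and the most compact version of the plan known to us is Sulaver's [18, Lemmas 2.1 and 2.2].

In this paper, we prove [4, Theorem 3.1] without these layers. Under its hypotheses, listed below as (A1)–(A3) and (C1)–(C4), we show that every sufficiently late step either lands within a prescribed distance $\varepsilon$ of $z$ or shrinks the distance to $z$ by a factor $1-\kappa\alpha_n$. Here $\alpha_n$ is the viscosity weight and $\kappa>0$ is fixed. A step that does neither satisfies one inequality, (17) below, which supplies boundedness, the vanishing of the residual and the final contradiction.

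Several ideas are borrowed. Examining the steps at which the distance fails to decrease goes back to Maingé [13]. The division of the descent term by $\alpha_n$ appears in [18, Lemma 2.2], and we recall it from Boikanyo [19]. We recall arguments with a fixed threshold from Suzuki [20], and another one is in [21, Lemma 3.1]. The projection and subgradient estimates are the usual ones of [6, 8], also used in [4]. Our contribution is to apply the threshold directly to the unsquared distance, so that one estimate replaces the three layers.

Section 2 lists the textbook facts that we use. Section 3 states the algorithm and proves the theorem. Section 4 compares the proof with earlier ones and gives an example.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

**Definition 2.1** For a nonempty closed convex set $C\subset H$ and $x\in H$, the metric projection $P_Cx$ is the point of $C$ nearest to $x$.

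**Definition 2.2** A function $h:H\to\mathbb R$ is $\sigma$-strongly convex if, for all $x,y\in H$ and $s\in(0,1)$,

$$h(x+s(y-x))\le(1-s)h(x)+sh(y)-\frac{\sigma}{2}s(1-s)\|y-x\|^2. \tag{3}$$

Its subdifferential $\partial h(x)$ consists of the vectors $\xi$ with $h(y)\ge h(x)+\langle\xi,y-x\rangle$ for all $y$.

**Lemma 2.1** [22] The following hold in a real Hilbert space.

(1) If $C$ is nonempty, closed and convex, then $P_C$ is nonexpansive. Moreover, $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

(2) Every bounded sequence has a weakly convergent subsequence, and bounded linear operators preserve weak convergence.

(3) If $h$ is convex and lower semicontinuous and $x_n\rightharpoonup x$, then $h(x)\le\liminf h(x_n)$.

**Lemma 2.2** If $h$ is $\sigma$-strongly convex and $\xi\in\partial h(x)$, then

$$h(y)\ge h(x)+\langle\xi,y-x\rangle+\frac{\sigma}{2}\|y-x\|^2\quad\text{for all }y. \tag{4}$$

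**Proof** The left side of (3) is at least $h(x)+s\langle\xi,y-x\rangle$. Subtract $h(x)$ from both sides, divide by $s$ and let $s\downarrow0$. □

## 3 Algorithm and its convergence

Let

$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\}. \tag{5}$$

The standing assumptions are those of [4].

(A1) $S\neq\emptyset$.

(A2) The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are lower semicontinuous and strongly convex, with constants $\lambda_i$ and $\gamma_j$.

(A3) Each $c_i$ and $q_j$ has a computable subgradient at every point, and $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

We put the $t+r$ constraints in one list by setting

$$(B_i,h_i,\sigma_i)=(I,c_i,\lambda_i),\qquad (B_{t+j},h_{t+j},\sigma_{t+j})=(A_j,q_j,\gamma_j). \tag{6}$$

Then $S=\{x:h_k(B_kx)\le0\text{ for }k=1,\dots,t+r\}$. Given $x_n$, choose $\xi_{k,n}\in\partial h_k(B_kx_n)$ and form the ball

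$$K_{k,n}=\Big\{y:\ h_k(B_kx_n)+\langle\xi_{k,n},y-B_kx_n\rangle+\frac{\sigma_k}{2}\|y-B_kx_n\|^2\le0\Big\}. \tag{7}$$

This set is closed and convex, and it contains $B_k(S)$ by Lemma 2.2.

**Algorithm 3.1** [4] Fix $x_0,x_1\in H$ and a contraction $g:H\to H$ with constant $c\in[0,1)$. Let $\alpha_n\in(0,1)$, $\beta_n\ge0$, $\rho_n\in(0,2)$ and $\theta_n>0$. For $n\ge1$, proceed as follows.

1. Extrapolate:
$$y_n=x_n+\beta_n(x_n-x_{n-1}). \tag{8}$$

2. Find the largest residual:
$$p_{k,n}=P_{K_{k,n}}(B_ky_n),\qquad \Phi_n=\max_k\|B_ky_n-p_{k,n}\|. \tag{9}$$

3. Pick an index $k_n$ attaining the maximum. With $\Delta_n=B_{k_n}$ and $\mu_n=p_{k_n,n}$, put
$$G_n=\Delta_n^*(\Delta_ny_n-\mu_n),\qquad \tau_n=\frac{\rho_n\Phi_n^2}{\|G_n\|^2+\theta_n}. \tag{10}$$

4. Update:
$$u_n=y_n-\tau_nG_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)u_n. \tag{11}$$

In the notation of [4], the balls are $C^b_{i,n}$ and $Q^b_{j,n}$, while $\Phi_n=\max\{d_n,v_n\}$ and $G_n=\nabla f_n(y_n)$. There, a tie is resolved in favour of an index $k_n\le t$. Here any choice is allowed.

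**Theorem 3.1** Suppose that (A1)–(A3) hold and that

(C1) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;

(C2) $\inf_n\rho_n(2-\rho_n)>0$;

(C3) $\beta_n\in[0,\beta]$ for some $\beta<1$, and $\dfrac{\beta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;

(C4) $0<\inf_n\theta_n\le\sup_n\theta_n<\infty$.

Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $z\in S$ satisfying

$$\langle(I-g)(z),y-z\rangle\ge0\quad\text{for all }y\in S. \tag{12}$$

**Proof** The set $S$ is nonempty, closed and convex. By Lemma 2.1(1), the solutions of (12) in $S$ are the fixed points of the contraction $P_Sg$, so there is exactly one, $z$. Put

$$v=g(z)-z,\qquad \kappa=\frac{1-c}{2},\qquad a_n=\|x_n-z\|,\qquad e_n=\|y_n-x_n\|.$$

Condition (C3) gives $e_n/\alpha_n\to0$.

Since $\Delta_nz\in K_{k_n,n}$, Lemma 2.1(1) yields

$$\langle G_n,y_n-z\rangle=\Phi_n^2+\langle\Delta_ny_n-\mu_n,\mu_n-\Delta_nz\rangle\ge\Phi_n^2.$$

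Also $\tau_n\|G_n\|^2\le\rho_n\Phi_n^2$ by (10). Expanding the square therefore gives

$$\|u_n-z\|^2\le\|y_n-z\|^2-(2-\rho_n)\tau_n\Phi_n^2. \tag{13}$$

In particular, $D_n:=\|y_n-z\|-\|u_n-z\|\ge0$.

Fix $\varepsilon>0$. We claim that

$$a_{n+1}\le\max\{\varepsilon,\ (1-\kappa\alpha_n)a_n\}\quad\text{for all large }n. \tag{14}$$

This proves the theorem. Indeed, if (14) holds for $n\ge N$, then induction gives

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N\prod_{l=N}^{n}(1-\kappa\alpha_l)\Big\}. \tag{15}$$

The product tends to $0$ by (C1), so eventually $a_n\le\varepsilon$.

Suppose that the inequality in (14) fails on an infinite set $J$ of indices. *From now on $n\in J$, and all bounds and limits are taken along $J$.* Since $a_{n+1}>\varepsilon$, we can form the unit vector $w_n=(x_{n+1}-z)/a_{n+1}$. Taking the inner product of $w_n$ with

$$x_{n+1}-z=\alpha_n\big(g(y_n)-g(z)\big)+(1-\alpha_n)(u_n-z)+\alpha_nv,$$

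we obtain

$$\begin{aligned}a_{n+1}&\le\alpha_nc\|y_n-z\|+(1-\alpha_n)\big(\|y_n-z\|-D_n\big)+\alpha_n\langle v,w_n\rangle\\&\le(1-2\kappa\alpha_n)a_n+e_n-(1-\alpha_n)D_n+\alpha_n\langle v,w_n\rangle.\end{aligned} \tag{16}$$

But $a_{n+1}>(1-\kappa\alpha_n)a_n$, and hence

$$\kappa a_n+\frac{1-\alpha_n}{\alpha_n}D_n<\langle v,w_n\rangle+\frac{e_n}{\alpha_n}. \tag{17}$$

The right side of (17) is at most $\|v\|+o(1)$, and both terms on the left are nonnegative. Thus $x_n$ is bounded and $D_n\to0$. It follows that $y_n$, $g(y_n)$ and $u_n$ are bounded. So is $G_n$, because $\|G_n\|\le\|\Delta_n\|\Phi_n\le\|\Delta_n\|^2\|y_n-z\|$. By (13),

$$(2-\rho_n)\tau_n\Phi_n^2\le2\|y_n-z\|D_n\to0.$$

Condition (C2) keeps $\rho_n$ away from $0$ and $2$, so $\tau_n\Phi_n^2\to0$. Using (10) and (C4), we get

$$\Phi_n^4=\tau_n\Phi_n^2\,\frac{\|G_n\|^2+\theta_n}{\rho_n}\to0,\qquad \|u_n-y_n\|^2\le2\tau_n\Phi_n^2\to0. \tag{18}$$

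Consequently,

$$x_{n+1}-x_n=\alpha_n\big(g(y_n)-u_n\big)+(u_n-y_n)+(y_n-x_n)\to0. \tag{19}$$

Pass to an infinite subset of $J$ along which $x_n\rightharpoonup x^*$. For every $k$, the inclusion $p_{k,n}\in K_{k,n}$ and (A3) give

$$h_k(B_kx_n)\le\langle\xi_{k,n},B_kx_n-p_{k,n}\rangle\le\|\xi_{k,n}\|\big(\|B_k\|e_n+\Phi_n\big)\to0. \tag{20}$$

By Lemma 2.1(2) and (3), $h_k(B_kx^*)\le0$ for every $k$, that is, $x^*\in S$.

Now (19) and (12) show that $\langle v,x_{n+1}-z\rangle\to\langle v,x^*-z\rangle\le0$. As $a_{n+1}>\varepsilon$, this implies $\limsup\langle v,w_n\rangle\le0$. Then (17) forces $a_n\to0$, and (19) gives $a_{n+1}\to0$. This contradicts $a_{n+1}>\varepsilon$ and proves (14). □

**Remark 3.1** The proof uses neither $\beta_n\le\beta<1$ nor $\inf_n\theta_n>0$. It is enough that $e_n/\alpha_n\to0$ and that the $\theta_n$ are positive and bounded. The proof also allows $\sigma_k=0$, so it covers half-space relaxations of convex lower semicontinuous functions satisfying (A3).

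**Remark 3.2** In [4] the balls are defined at $x_n$, as in (7), but the estimates [4, (53), (56)] treat them as built at $y_n$. The theorem holds for that variant too. One replaces (20) by $h_k(B_ky_n)\le\|\xi_{k,n}\|\Phi_n$ and uses $y_n\rightharpoonup x^*$.

## 4 Comparison and an example

The algorithm is unchanged, so we refer to [4] for numerical experiments. Table 1 compares our proof with the original one and with the scheme of [18], which concerns viscosity iterations without inertia.

Table 1: Ingredients of the three arguments. Numbers in each column refer to that paper.

| Ingredient | Zhang and Guan [4] | Sulaver [18] | This paper |
|---|---|---|---|
| Prior bound on the whole sequence | Induction, (33)–(34) | Induction, Lemma 2.1 | Not needed |
| Recursion for the squared error | (40)–(45) | (2.6) | Not needed |
| Inertial term | Two estimates, (32) and (35)–(37) | Not treated | One triangle inequality in (16) |
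| Passage to convergence | Lemma of He and Yang | Lemma 2.2 | The product bound (15) |

All three arguments use a descent estimate like (13) and identify a weak cluster point. The saving lies in the remaining work, and it comes from leaving the distance unsquared. The viscosity term is then tested against a unit vector, so it is at most $\|v\|$ before anything is known about the iterates. This is why (17) supplies its own boundedness.

The threshold in (14) cannot be removed, as the following example shows.

**Example 4.1** Let $H=H_1=\mathbb R$, $t=r=1$, $A_1=I$ and $c_1(x)=q_1(x)=x^2-1$, with $\lambda_1=\gamma_1=2$. Every ball (7) then equals $S=[-1,1]$. Take

$$g\equiv2,\qquad \beta_n=0,\qquad \rho_n=\theta_n=1,\qquad \alpha_n=(n+1)^{-1/2},\qquad x_0=x_1=1.$$

The hypotheses of Theorem 3.1 hold with $z=1$ and $\kappa=1/2$. By induction, $x_n\ge1$ and

$$a_{n+1}=\alpha_n+(1-\alpha_n)\frac{a_n}{1+a_n^2}\ge\frac{1}{\sqrt{n+1}}. \tag{21}$$

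If (14) held with $\varepsilon=0$ for $n\ge N$, then (15) would give $a_{n+1}\le a_N\exp(\sqrt{N+1}-\sqrt{n+2})$. This contradicts (21) for large $n$.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, Vol.8, 1994, pp. 221-239.

[2] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Probl.*, Vol.21, 2005, pp. 2071-2084.

[3] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, *Optim. Lett.*, Vol.14, 2020, pp. 2335-2353.

[4] Y. Zhang, Y. Guan, A new algorithm for the split feasibility problem with multiple output sets in Hilbert spaces, published February 2, 2023.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, Vol.18, 2002, pp. 441-453.

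[6] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, Vol.20, 2004, pp. 1261-1266.

[7] H. Yu, W. Zhan, F. Wang, The ball-relaxed CQ algorithms for the split feasibility problem, *Optimization*, Vol.67, 2018, pp. 1687-1699.

[8] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, Vol.28, 2012, 085004.

[9] S. Suantai, N. Pholasa, P. Cholamjiak, Relaxed CQ algorithms involving the inertial technique for multiple-sets split feasibility problems, *RACSAM*, Vol.113, 2019, pp. 1081-1099.

[10] Y. Yao, M. Postolache, Z. Zhu, Gradient methods with selection technique for the multiple-sets split feasibility problem, *Optimization*, 2019, doi:10.1080/02331934.2019.1602772.

[11] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, Vol.241, 2000, pp. 46-55.

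[12] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, Vol.66, 2002, pp. 240-256.

[13] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, Vol.16, 2008, pp. 899-912.

[14] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, Vol.75, 2012, pp. 742-750.

[15] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, 2013, 942315.

[16] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, 2014, 2014:17.

[17] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979, 2016.

[18] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.

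[19] O.A. Boikanyo, A strongly convergent algorithm for the split common fixed point problem, *Appl. Math. Comput.*, Vol.265, 2015, pp. 844-853.

[20] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, Vol.325, 2007, pp. 342-352.

[21] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[22] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
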